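\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cali}{\mathcal{I}}
\newcommand{\x}{\vec x}
\newcommand{\y}{\vec y}
\newcommand{\z}{\vec z}
\newcommand{\vr}{{\vec r\,}}
\newcommand{\vu}{{\vec u\,}}
\newcommand{\vv}{{\vec v\,}}
\newcommand{\va}{\vec a}
\newcommand{\ei}{\vec e_i}
\newcommand{\vtheta}{\vec\theta}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\EndPf}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Reciprocal time and the Shwartz--Weiss uniqueness theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Shwartz and Weiss: a free-time
variational problem has at most one solution if its cost is a positive,
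strictly convex function of the velocity and its constraint is concave and
scales by a convex factor. The proof is a single change of variables, after
which the solutions form a convex set. We deduce uniqueness of the cheapest
path to buffer overflow for a constant coefficient model with negative drift,
started where the input rate equals the drain rate.
\end{abstract}

\noindent
{\bf keywords}
Free-time variational problems, Uniqueness, Charnes--Cooper transformation,
Buffer overflow.

\section{Introduction}\label{s:intro}
This note concerns the uniqueness of a path $\vr$ and a duration $T$ that
\begin{equation}\label{e:problem}
\text{minimize}\quad \int_0^T \ell(\vr'(t))\,dt
\quad\text{subject to}\quad \vr(0)=\x,\quad \BB(\vr,T)\ge B .
\end{equation}
Such problems come from the fluid buffer of Anick, Mitra and
Sondhi~\cite{ams}, which Weiss~\cite{We} studied by sample-path large
deviations. There $\BB$ is the buffer content, and the minimal cost is the
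exponential decay rate of the probability of overflow. When the minimizer is
unique, the theory of Freidlin and Wentzell~\cite{fw} identifies it as the
path that the system follows on its way to overflow.

A one-dimensional model is treated with Lagrange multipliers
in~\cite[Chapter~13]{SWbook}. Duffy and Meyn~\cite{dm} found the minimizer
of~\eqref{e:problem} explicitly for the area under a scalar path, assuming
that $\ell$ is differentiable on a suitable interval. The general result is
due to Shwartz and Weiss~\cite[Theorem~2]{SW}. It gives uniqueness in any
dimension when $\ell$ is positive and strictly convex, and $\BB$ is concave
and is multiplied by a suitable convex factor $f(\alpha)$ when space and time
are both stretched by $\alpha$. We know of no other proof in this generality.

The obstacle is that two minimizers may have different durations, so they
cannot simply be averaged. Shwartz and Weiss stretch one of them, mix it with
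the other, and rescale the mixture. They then distinguish two cases. If $f$ is
strictly convex, they use the relation $f(\alpha)f(1/\alpha)=1$ to find slack
in the constraint, and perturb the last scale factor to turn the slack into a
saving in cost. If $f$ is the identity, they use the strict convexity of
$\ell$ instead.

We show that the obstacle disappears in the right coordinates. Stretch all
paths to one interval, and record the reciprocal of the original duration. The
conditions that define a solution are then jointly convex in the two
variables, and the usual argument for a strictly convex cost applies. There
are no cases and no perturbation. Of $f$ we need only that it be positive and
convex on $[1,\infty)$. The same coordinates keep track of the initial point,
which stretching may move.

The idea of stretching paths in order to average them is taken
from~\cite{SW}. The substitution is a version, for paths, of the
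transformation that Charnes and Cooper~\cite{cc} and Schaible~\cite{sch} use
in fractional programming. Reciprocal durations also serve to obtain convex
subproblems in motion planning~\cite{mar}. Our contribution is the observation
that this substitution gives the whole uniqueness theorem. We do not revisit
the results of~\cite{SW} on existence or on state-dependent costs.

The problem is defined in \S~\ref{s:problem}. In \S~\ref{s:assns} we list our
assumptions and compare them with those of~\cite{SW}. The proof is in
\S~\ref{s:unique}, and \S~\ref{s:buffer} applies the theorem to the buffer.

\section{The variational problem}\label{s:problem}
A {\em path} is an absolutely continuous function $\vr:[0,T]\to\R^d$ with
$0<T<\infty$. Its cost is
\[
I_{[0,T]}(\vr)=\int_0^T \ell(\vr'(t))\,dt ,
\]
where $\ell:\R^d\to[0,\infty]$ is a Borel function. The constraint is a
functional $\BB(\vr,T)$ on paths, with values in $[-\infty,\infty)$. The value
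$-\infty$ can be used to exclude paths. Fix $\x\in\R^d$ and $B>0$, and call
$(\vr,T)$ {\em feasible} if $\vr(0)=\x$ and $\BB(\vr,T)\ge B$.

\medskip
\noindent{\bf Problem A.} Minimize $I_{[0,T]}(\vr)$ over all feasible pairs
$(\vr,T)$.
\medskip

\noindent
We write $\cali$ for the infimum. A {\em solution} is a feasible pair whose
cost is finite and equal to $\cali$.

For $\alpha>0$ define the stretched path
\[
(S_\alpha\vr)(t)=\alpha\,\vr(t/\alpha),\qquad 0\le t\le\alpha T .
\]
Its velocity at time $t$ is $\vr'(t/\alpha)$, so
\begin{equation}\label{e:Iscale}
I_{[0,\alpha T]}(S_\alpha\vr)=\alpha\, I_{[0,T]}(\vr).
\end{equation}
The cost is invariant under translations, so nothing is lost by putting the
center of the stretching at the origin. Stretching about the initial point, as
in the buffer application~\cite[\S~8]{SW}, is the case $\x=0$.

\section{Assumptions}\label{s:assns}
\begin{assumption}\label{a:main}
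\begin{itemize}
\item[]
\item[{[a]}] $\ell$ is convex, and strictly convex on the set where it is
finite.
\item[{[b]}] For each $T$, the functional $\BB(\cdot,T)$ is concave on the
paths that start in $\{\alpha\x:\alpha\ge1\}$. (For $\x=0$ these are just the
paths that start at $\x$.)
\item[{[c]}] There is a convex function $f:[1,\infty)\to(0,\infty)$ such that,
for every path $\vr$ on $[0,T]$ with $\vr(0)=\x$ and every $\alpha\ge1$,
\begin{equation}\label{e:Bscale}
\BB(S_\alpha\vr,\alpha T)=f(\alpha)\,\BB(\vr,T).
\end{equation}
\end{itemize}
\end{assumption}

For comparison, the hypotheses of \cite[Theorem~2]{SW} are these. The function
$\ell$ is positive, strictly convex and superlinear. The functional $\BB$ is
nonnegative, continuous, zero at time $0$, and concave. The scaling law holds
for all $\alpha>0$, with a positive increasing $f$ that satisfies
$f(\alpha)f(1/\alpha)=1$ and is either the identity or strictly convex on
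$[1,\infty)$.

In the form in which they are used in the proof there, these hypotheses
contain Assumption~\ref{a:main}. The printed form differs in two details.
Equation~(3.2) of~\cite{SW} has the factor $\alpha$ in the other time
argument, a misprint for~\eqref{e:Bscale}. Also, concavity is stated for paths
that start at $\x$, but is applied to a path from $\x$ and a path from
$\alpha\x$, as [b] permits. This matters only if $\x\ne0$. Remark~1 below
shows that uniqueness also holds under the printed wording.

\section{Uniqueness}\label{s:unique}
\begin{theorem}\label{t:unique}
Let Assumption~\ref{a:main} hold, and suppose that $\ell>0$ everywhere or that
$\cali>0$. Then Problem A has at most one solution $(\vr,T)$.
\end{theorem}

{\bf Proof}:
We may assume that a solution exists, and then $0<\cali<\infty$. Fix $H>0$. It
is enough to show that at most one solution has $T\le H$. The substitution
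\[
\alpha=H/T,\qquad \vu=S_\alpha\vr
\]
is a bijection from the pairs $(\vr,T)$ with $T\le H$ onto the pairs
$(\vu,\alpha)$ with $\vu$ a path on $[0,H]$ and $\alpha\ge1$.
By~\eqref{e:Iscale} and~\eqref{e:Bscale}, $(\vr,T)$ is a solution if and only
if
\begin{equation}\label{e:convex}
\vu(0)=\alpha\x,\qquad
\BB(\vu,H)\ge f(\alpha)B,\qquad
I_{[0,H]}(\vu)\le\alpha\cali .
\end{equation}
Since $\BB$ is concave and $f$ and $I_{[0,H]}$ are convex, these conditions
define a convex set $K$ of pairs $(\vu,\alpha)$. No feasible pair costs less
than $\cali$, so $I_{[0,H]}(\vu)=\alpha\cali$ throughout $K$.

Apply this equality to two points $(\vu,\alpha)$ and $(\vv,\beta)$ of $K$ and
to their midpoint. We get
\[
\int_0^H\left[\frac{\ell(\vu')+\ell(\vv')}{2}
 -\ell\left(\frac{\vu'+\vv'}{2}\right)\right]dt=0 ,
\]
so $\vu'=\vv'$ almost everywhere by strict convexity. The costs $\alpha\cali$
and $\beta\cali$ are therefore equal, and $\alpha=\beta$. Hence
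$\vu(0)=\vv(0)$, and $\vu=\vv$.
\EndPf

\noindent{\bf Remark 1.}
We have deliberately not required $\BB\ge0$. Read to the letter, the
hypotheses of~\cite{SW} make $\BB(\cdot,T)$ nonnegative and concave on the
whole affine space of paths from $\x$. A concave function that is bounded
below on a line is constant on it, so feasibility of a path from $\x$ then
depends only on its duration. In this degenerate situation uniqueness needs no
scaling law, whatever $\x$ is. Indeed, let $(\vr,T)$ and $(\y,T_1)$ be
solutions with $T\le T_1$. The restriction of $\y$ to $[0,T]$ is feasible, so
$\ell>0$ forces $T=T_1$. The midpoint of $\vr$ and $\y$ is feasible too, so
strict convexity forces $\vr=\y$.

\medskip
\noindent{\bf Remark 2.}
The convexity of $f$ cannot be omitted from Theorem~\ref{t:unique}. Take
$d=1$, $x=0$, $\ell(y)=y^2$ and $\BB(r,T)=r(T)/\sqrt T$, so that
$f(\alpha)=\sqrt\alpha$. By the Cauchy--Schwarz inequality every feasible pair
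costs at least $B^2$. The path $r(t)=Bt/\sqrt T$ is feasible and has this cost
for every $T$.

\section{Integral constraint: the buffer}\label{s:buffer}
This section is an application, and is not used above. Suppose that in state
$\z$ a buffer receives fluid at rate $\langle\z,\va\rangle$ and drains at rate
$C$. Start with an empty buffer at a point $\x$ where
$\langle\x,\va\rangle=C$, and move the origin to that point. The content at
time $T$ is then
\begin{equation}\label{e:buffer}
\BB(\vr,T)=\max_{0\le s\le T}\int_s^T\langle\vr(t),\va\rangle\,dt .
\end{equation}
In~\cite{SW} the uniqueness theorem is applied directly to this functional.
For $\va\neq0$, however, it is not concave: the paths $t\va$ and $-t\va$ have
positive average content, while their midpoint has content $0$. The remedy is
to apply the theorem to the linear functional
\[
\cA(\vr,T)=\int_0^T\langle\vr(t),\va\rangle\,dt\ \le\ \BB(\vr,T),
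\]
which satisfies [b] and [c] with $f(\alpha)=\alpha^2$.

\begin{cor}\label{c:buffer}
Let $\ell$ satisfy Assumption~\ref{a:main} [a], and let $\ell(\y)>0$ whenever
$\langle\y,\va\rangle\ge0$. Then Problem A with $\x=0$ and the
constraint~\eqref{e:buffer} has at most one solution.
\end{cor}

{\bf Proof}:
Let $(\vr,T)$ be a solution. If $s>0$ and $\langle\vr(s),\va\rangle\ge0$, then
$\langle\vr',\va\rangle\ge0$ on a subset of $[0,s]$ of positive measure, and
so $I_{[0,s]}(\vr)>0$. Since $B>0$ there is such an $s$, and thus $\cali>0$.

Now let $s$ attain the maximum in~\eqref{e:buffer}. We have $s<T$ because
$B>0$. If $s>0$, the maximum is interior, so $\langle\vr(s),\va\rangle=0$. The
path $t\mapsto\vr(s+t)-\vr(s)$ on $[0,T-s]$ is then feasible and costs
$\cali-I_{[0,s]}(\vr)<\cali$, which is impossible. Hence $s=0$ and
$\cA(\vr,T)\ge B$. Since $\cA\le\BB$, the pair $(\vr,T)$ also solves Problem A
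with $\cA$ in place of $\BB$. By Theorem~\ref{t:unique} that problem has at
most one solution.
\EndPf

The corollary covers the constant coefficient cost of a jump Markov process,
\[
\ell(\y)=\sup_{\vtheta}\bigl(\langle\vtheta,\y\rangle-g(\vtheta)\bigr),
\qquad
g(\vtheta)=\sum_{i=1}^J\lambda_i\bigl(e^{\langle\vtheta,\ei\rangle}-1\bigr),
\]
provided that the rates $\lambda_i$ are positive, the jumps $\ei$ positively
span $\R^d$, and the drift $\nabla g(0)=\sum_i\lambda_i\ei$ satisfies
$\langle\nabla g(0),\va\rangle<0$. To see this, note that $g$ grows
superlinearly. The supremum is therefore attained, and any maximizer satisfies
$\nabla g(\vtheta)=\y$. If $\ell$ is affine on a segment, a maximizer for the
midpoint is also a maximizer for both endpoints, so the endpoints coincide.
Thus $\ell$ is strictly convex. Finally $\ell\ge0$, and $\ell(\y)=0$ only if
$\vtheta=0$ is a maximizer, that is, only if $\y$ is the drift.

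\end{document}
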